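# Fixed Treatment Rates Are Near-Optimal for Small SIS Outbreaks on Undirected Networks with Weak Contacts and Fast Cures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact stochastic SIS epidemic with linear infection costs and quadratic treatment costs. Suppose that treatment cures at once, costs are undiscounted, and the recovery rate and cost weights obey fixed bounds. For an outbreak with $k$ initial cases and transmission rate $\beta$ per contact, we show that one quadratic equation per node gives the optimal feedback cost within relative error $O(k\beta^{1/16})$. Fixed treatment rates attain this accuracy. The bound is uniform over all finite undirected networks, whatever their size and degrees. It extends to delayed cures and discounting when the delay and the discount rate are small relative to explicit network quantities.

## 1 Introduction

Controlling a susceptible-infected-susceptible (SIS) epidemic on a network is a Markov decision problem with exponentially many states. Much of the literature therefore optimizes a deterministic approximation [2, 3]. Lorch et al. [1] posed the problem for the exact process, with a quadratic cost on treatment intensities, and looked for a value function that is linear in the state. This raises two questions. When is the optimal cost approximately linear? And how much is gained by adapting treatment intensities to real-time data?

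Three lines of work bear on these questions without answering them.

(i) For the exact process, fast extinction is achieved by rates based on degree or PageRank [4, 5], and by dynamic policies based on cutwidth [6–8]. The accompanying lower bounds concern the budget needed for fast extinction, and they are not sharp estimates of an optimal cost.

(ii) For branching processes and positive linear or bilinear systems, linear value functions and constant optimal controls are known [9–11]. These models ignore that a transmission to an already infected node has no effect, so they bound the SIS cost only from above.

(iii) Mean-field limit theorems justify deterministic models for exchangeable populations [12], or for suitably diffuse interactions over bounded horizons [13]. They do not give the relative error, up to extinction, of an outbreak that starts at one node and may pass repeatedly through hubs.

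This paper proves the missing lower bound. We assign each node an index by solving one quadratic equation per node. Assume immediate cures, no discounting, and fixed bounds on the recovery rate and cost weights. Then, as $\beta\to0$, the optimal cost of an outbreak with a bounded number of initial cases is asymptotic to the sum of their indices. Treating each infected node at a fixed rate determined by its index is asymptotically optimal among all history-dependent policies.

The convergence is uniform over all undirected networks. In particular, $\beta$ times the degree may be arbitrarily large, so the untreated epidemic may be far above threshold. For any fixed $\beta$ and a single initial case, the same policy is within a network-independent factor of optimal. We also cover sufficiently fast non-instantaneous treatment with sufficiently small discounting. Examples show that the cost formula can fail for directed networks, widespread epidemics and slow treatment.

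## 2 Problem Formulation

We recall the model of [1] in set notation and then state our assumptions.

**The epidemic.** Let $G$ be a finite simple undirected graph with adjacency matrix $A$. For a node set $S$, let $d_S(j)$ be the number of neighbors of $j$ in $S$. For a vector $x$, let $x(S)=\sum_{i\in S}x_i$.

The state consists of the untreated infected nodes $S$ and the treated infected nodes $T$.

- A healthy node $j$ joins $S$ at rate $\beta d_S(j)+(\beta-\gamma)d_T(j)$, where $\beta>0$ and $0\le\gamma\le\beta$.
- A node $i\in S$ recovers at rate $\delta$, and moves to $T$ at a controlled rate $\lambda_i(t)\ge0$.
- A node in $T$ recovers at rate $\delta+\rho$.

**The control problem.** A policy is any predictable choice of the rates, and it may use the whole history. Its cost is
$$
\mathbb E\int_0^\infty e^{-\eta t}\ell_t\,dt,\qquad \ell_t=q(S_t\cup T_t)+\tfrac12\sum_{i\in S_t}Q_i\lambda_i(t)^2 .
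$$
Let $V_{\rho,\eta}(S)$ be the infimum of this cost from the state $(S,\emptyset)$.

In the *basic problem*, treatment cures immediately and $\eta=0$. Thus $T$ stays empty and $i\in S$ recovers at rate $\delta+\lambda_i(t)$. We write $V(S)$ for its optimal cost.

Throughout, we fix $K\ge1$ and assume
$$
0\le\delta\le K,\qquad 1/K\le Q_i\le K,\qquad q_i\ge1/K. \tag{1}
$$
The letter $C$ denotes constants that depend only on $K$, and $x\lesssim y$ means $x\le Cy$.

## 3 A Near-Optimal Control Algorithm

We first define the policy and bound its cost. We then bound the cost of every policy from below through the Hamilton–Jacobi–Bellman (HJB) equation. For $x\ge0$, put
$$
h_i(x)=\max_{\lambda\ge0}\big\{(\delta+\lambda)x-\tfrac12Q_i\lambda^2\big\}=\delta x+\frac{x^2}{2Q_i}.
$$

**Definition 1.** The *index vector* $v$ is the positive solution of
$$
h_i(v_i)=q_i+\beta(Av)_i\qquad\text{for all }i. \tag{2}
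$$
The *index policy* treats each untreated infected node $i$ at rate $v_i/Q_i$.

Equation (2) is the Bellman equation of the branching approximation. The next lemma is the standard half of the argument, in the spirit of [9–11] (proof in Appendix A).

**Lemma 2.** *Equation (2) has a unique positive solution. If $x\ge0$ satisfies (2) with "$\le$", then $x\le v$. If it satisfies (2) with "$\ge$", then $x\ge v$. In the basic problem, the cost $J(S)$ of the index policy is at most $v(S)$.*

Hence $v$ maximizes $\sum_i x_i$ under the convex constraints $x\ge0$ and $h_i(x_i)\le q_i+\beta(Ax)_i$. It can be computed once, before any outbreak.

For a set function $F$, write $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. Call $F$ a *subsolution* if it is nondecreasing, $F(\emptyset)=0$, and
$$
\sum_{i\in S}h_i(\partial_iF(S))\le q(S)+\beta\sum_{j\notin S}d_S(j)\,\partial_jF(S)\qquad\text{for all }S. \tag{3}
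$$
The usual verification argument gives the following (Appendix B).

**Lemma 3.** *Every subsolution satisfies $F\le V$.*

The linear function $v(S)$ violates (3) whenever $S$ contains an edge. This reflects a real option for the controller, who can let a region fill up so that further transmissions into it are wasted. Our main step constructs a subsolution that is valid in all such states and still nearly equals $v(S)$ on small sets (Appendices C and D).

**Lemma 4.** *Assume (1). There is $\beta_0=\beta_0(K)>0$ such that, for $\beta\le\beta_0$ and every undirected $G$, some subsolution $F$ satisfies*
$$
\partial_iF(S)\le v_i,\qquad F(S)\ge(1-C|S|\beta^{1/16})\,v(S)\qquad\text{for all }i,S.
$$

We take $F(S)$ to be the weighted time that an auxiliary epidemic spends intersecting $S$. Hitting functions of this kind come from contact-process duality and the Holley–Liggett method [14, 15]. Here the auxiliary epidemic must spend total time about $v_i$ at every node $i$ while rarely crowding any neighborhood. We achieve this with small, long-lived populations on suitable subgraphs, which feed a second population on the whole network.

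**Theorem 5.** *Assume (1). In the basic problem, for every undirected network, every $\beta>0$ and every initial set $S$,*
$$
(1-C|S|\beta^{1/16})\,v(S)\le V(S)\le J(S)\le v(S).
$$
*Moreover, $v(S)\le C(1+\beta)|S|\,V(S)$.*

The proof is in Appendix E. The result carries over to the full model when treatment is fast and discounting is slight (Appendix F). Let $d_{\max}$ be the maximum degree, and put
$$
b=\frac{q_{\max}+\beta d_{\max}v_{\max}}{\delta+\rho},\qquad \zeta=\max\{b,\ \eta v_{\max}\}.
$$

**Theorem 6.** *Assume (1) and $\zeta\le1/(8K^2)$. For every undirected network, every $\gamma\in[0,\beta]$ and every $S$, the cost $J_{\rho,\eta}(S)$ of the index policy satisfies*
$$
(1-C\zeta-C|S|\beta^{1/16})\,v(S)\le V_{\rho,\eta}(S)\le J_{\rho,\eta}(S)\le(1+C\zeta)\,v(S).
$$

**Relation to the rule of [1].** The derivation in [1] treats the coefficients of its linear value function as constants when computing jumps, and later lets them depend on the state. The resulting rule is not optimal in general.

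To see this, let $\eta>0$ and suppose that a single non-isolated node $o$ is infected. The linear program of [1] then has value zero, and the rule prescribes rate zero. The optimal rate is the decrease in optimal cost caused by treating $o$, divided by $Q_o$. By Appendix F, the optimal cost after treatment starts is at most $2b$. So by Theorem 6 the optimal rate is close to $v_o/Q_o>0$ when $\beta$ and $\zeta$ are small.

## 4 Examples

We take $\delta=\eta=0$ and $q_i=Q_i=1$, fix any $\beta>0$, and let $n\to\infty$.

**Regular networks and stars.** On a $d$-regular network, $v_i=\beta d+\sqrt{\beta^2d^2+2}$. On a star with $n$ leaves, the hub has index $\Theta(n^{2/3})$ and each leaf has index $\Theta(n^{1/3})$. The index is therefore not proportional to degree.

**Directed networks.** Let $o$ point to $n^4$ nodes, all of which point to one node, which points to $n$ leaves. Summing over out-neighbors in (2) gives $v_o=\Theta(n^{17/8})$.

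Now treat $o$ at rate $n^2$ and every other node at rate $1$. The node $o$ and the $O(n^2)$ infections it is expected to cause directly cost $O(n^2)$. The outbreak lasts $O(\log n)$ in expectation, so the last $n+1$ nodes cost $O(n\log n)$. Thus $V(\{o\})=O(n^2)=o(v_o)$.

**Widespread epidemics.** On the complete graph with $n$ nodes, define $a_n=\sqrt2$ and $a_k^2/2=1+\beta(n-k)a_{k+1}$. Treat at rate $a_k$ when $k$ nodes are infected. By Dynkin's formula, this costs $a_1+\dots+a_n$ from full infection.

Downward induction gives $a_k\le2\beta(n-k)+2$, so the cost is at most $\beta n(n-1)+2n$. The indices sum to at least $2\beta n(n-1)$. Some restriction on $S$ is therefore necessary.

**Slow treatment.** Take the star with $\gamma=\beta$ and fixed $\rho>0$. Give a treated node weight $1/\rho$ and an untreated infected hub weight $x$. Give an untreated infected leaf weight $a'$ if the hub is healthy and weight $a$ otherwise, where
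$$
x^2=4\beta na,\qquad a'^2=4\beta x,\qquad a^2=4\rho a'.
$$
Treat each untreated infected node at a rate equal to its weight $\omega$. For large $n$ we have $a\le a'$ and $1+\omega^2/2-\omega(\omega-1/\rho)\le-\omega^2/4$. Hence the total weight has drift at most $-\ell$. The optimal cost from the hub is thus at most $x=\Theta(n^{4/7})=o(n^{2/3})$, so the requirement on $\rho$ must depend on the network.

## 5 Conclusion

For small outbreaks with weak contacts, fast cures and negligible discounting, a single convex program nearly solves the exact control problem on every undirected network. The controller needs to know who is infected, but gains asymptotically nothing by adjusting one patient's rate to the state of the others.

Our constants are large, and we have not optimized the exponent $1/16$. We do not know whether a similar uniform result holds at a fixed positive discount rate.

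## A Proof of Lemma 2

The iteration $x_i\leftarrow h_i^{-1}(q_i+\beta(Ax)_i)$ increases from $0$ and is bounded by any sufficiently large constant vector. Its limit is a positive solution of (2).

Let $x,x'\ge0$ satisfy (2) with "$\le$" and "$\ge$" respectively, so that $x'>0$. Suppose that $r=\max_i x_i/x_i'>1$. At a maximizing node,
$$
h_i(x_i)\ge r\,h_i(x_i')\ge rq_i+\beta r(Ax')_i>q_i+\beta(Ax)_i,
$$
which is a contradiction. This proves comparison and uniqueness.

Under the index policy, the drift of $v(S_t)$ is at most
$$
\sum_{i\in S_t}\big[\beta(Av)_i-\delta v_i-v_i^2/Q_i\big]=-\ell_t .
$$
Dynkin's formula gives $J(S)\le v(S)$. ∎

## B Proof of Lemma 3

Consider a policy of finite cost. Its rates are integrable in expectation on bounded intervals. Its expected extinction time is finite because $q>0$. By (3) and the definition of $h_i$, the drift of $F(S_t)$ is at least $-\ell_t$. Therefore
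$$
F(S)\le\mathbb EF(S_t)+\mathbb E\int_0^t\ell_s\,ds,
$$
and $\mathbb EF(S_t)\to0$. ∎

## C Auxiliary Lemmas

**Normalization.** By (1) and (2), $v_i\ge1/(2K^2)$. Replace $(\delta,q,v,F)$ by $(\delta/\beta,\,q/\beta^2,\,v/\beta,\,F/\beta)$. This turns (2) and (3) into the same statements with $\beta=1$. We use these units in Appendices C and D. Put
$$
N=\frac1{2K^2\beta},\qquad \varepsilon=N^{-1/16},\qquad \Lambda=3K^3,\qquad u_i=\delta+\frac{v_i}{2Q_i}.
$$
Then
$$
v_i\ge N,\quad q_i\ge N^2,\quad \delta\le\Lambda N,\quad v_i/\Lambda\le u_i\le\Lambda v_i,\quad u_iv_i=q_i+(Av)_i. \tag{4}
$$
We assume throughout that $N$ is large in terms of $K$ alone. We also fix
$$
c_0=\frac1{1200\Lambda},\qquad \tau=\frac{c_0}{16},\qquad \sigma=\frac{\tau^3\varepsilon}{4K\Lambda},\qquad g=\frac{\sigma}{64\Lambda}.
$$

By (4), $(Av)_i\le\Lambda v_i^2$. Since $G$ is undirected, each neighbor $j$ of $i$ has $v_j\ge(v_i/\Lambda)^{1/2}$. Hence
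$$
\deg(i)\le(\Lambda v_i)^{3/2}. \tag{5}
$$

**Bands.** For integers $a\ge0$, let $\kappa_a=N^{1.01^a}$ and $B_a=\{i:\kappa_a\le v_i<\kappa_a^{1.01}\}$. An edge between $B_a$ and $B_{a'}$, with $a\ge a'$, has *type* $(a,a')$.

For such an edge, $\kappa_a\le\Lambda\kappa_{a'}^{2.02}\le\kappa_{a'}^{2.04}$. So $\kappa_{a'}\ge\kappa_a^{0.49}$ and $a-a'\le71$. In particular, each node meets fewer than $150$ types.

Call $i$ *high* if $v_i\ge2\Lambda N/\tau$, and *low* otherwise. High nodes satisfy $\delta\le\tau v_i/2$. Low nodes satisfy $q_i\ge\sigma v_i^2$.

**Cores.** A *core* is a nonempty subgraph $H$ whose nodes are high, whose edges all have one type $(a,a')$, and which satisfies
$$
\sum_{j:\,ij\in H}v_j\ge c_0v_i^2\qquad\text{for every node }i\text{ of }H.
$$
For a given core, write $\kappa=\kappa_a$, $\kappa'=\kappa_{a'}$ and $M=\kappa^{1.02}$. Let $U$ be the set of its nodes in $B_a$. Let $d^H_Y(j)$ count the $H$-neighbors of $j$ in $Y$.

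The *core process* $Y$ starts from one node of $U$. Each $i\in Y$ leaves at rate $\tau v_i$. While $v(Y)<M$, each $j\notin Y$ joins at rate $d_Y^H(j)/2$. Thus $v(Y)\le2M$ at all times.

Define the *output* $\iota_k(Y)=d_Y^H(k)/2$ for $k\in U$, and $\iota_k=0$ otherwise. In every reachable state,
$$
d_Y^H(j)\le2\kappa^{-0.47}v_j,\qquad \iota_k\le M/\kappa'\le\kappa^{0.53},\qquad \sum_k\frac{\iota_k^2}{v_k}\le\Lambda\kappa^{0.05}. \tag{6}
$$
The first bound holds because $v_iv_j\ge\kappa^{1.49}$ on each edge of $H$. The second holds because $|Y|\le2M/\kappa'$. For the third, a node $l\in B_{a'}$ has at most $\Lambda v_l^2/\kappa$ neighbors in $U$. So $\sum_k\iota_k\le\Lambda M\kappa'^{1.01}/\kappa$, and we multiply this by $\max_k\iota_k/v_k\le M/(\kappa\kappa')$.

The first lemma uses the fact that cores sustain infection for a long time, as stars and expanders do [16].

**Lemma 7.** *For a core, let $\Gamma_{lk}=\mathbb E_{\{l\}}\int_0^\infty\iota_k(Y_t)\,dt$ for $l,k\in U$. There is a nonzero row vector $z\ge0$ on $U$ such that $(z\Gamma)_k\ge v_k^2z_k$ for all $k\in U$.*

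*Proof.* Let $\psi(Y)=\exp(-v(Y)/\kappa^{1.01})$, and let $\mathcal L$ be the generator. By the core condition and (6),
$$
\sum_{j\notin Y}d_Y^H(j)v_j\ge(c_0-2\kappa^{-0.47})\sum_{i\in Y}v_i^2\ge\frac{c_0}2\sum_{i\in Y}v_i^2 .
$$
On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Hence, when $v(Y)<M$,
$$
\mathcal L\psi\le\psi\,(2\tau-c_0/8)\,\kappa^{-1.01}\sum_{i\in Y}v_i^2=0 .
$$
When $v(Y)\ge M$, we have $\mathcal L\psi\le M\exp(-\kappa^{0.01})$.

Between the start and extinction, $\psi$ increases by at least $\kappa^{-0.01}/2$. By Dynkin's formula, the expected lifetime is at least $\kappa^{-0.01}\exp(\kappa^{0.01})/(2M)\ge\kappa^4$.

Let $\Gamma_l=\sum_k\Gamma_{lk}$. In expectation, nodes of $U$ begin at most $1+\Gamma_l$ stays in $Y$, and each stay has mean length at most $1$. Whenever $Y\not\subseteq U$, we have $\sum_k\iota_k\ge1/2$. So the expected lifetime is at most $1+3\Gamma_l$, and $\Gamma_l\ge\kappa^3$ for every $l$.

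The spectral radius of $\Gamma$ is therefore at least $\kappa^3\ge\max_{k\in U}v_k^2$. Take $z$ to be a nonnegative left eigenvector for it. ∎

**Selecting cores.** We select cores $H$ and starting weights $z^H$ one at a time. Write
$$
z_k=\sum_Hz^H_k,\qquad s_k=\sum_H(z^H\Gamma^H)_k,\qquad D=\{k:\ k\text{ is low or }s_k=\sigma v_k^2\}.
$$
While some core avoids $D$, select it. Give it the largest multiple of its vector from Lemma 7 that keeps $s_k\le\sigma v_k^2$ for all $k$. Each step enlarges $D$, so the procedure stops. At the end no core avoids $D$, and
$$
s_k\le\sigma v_k^2,\qquad z_k\le\sigma,\qquad q_k+s_k\ge\sigma v_k^2\ \text{ for }k\in D. \tag{7}
$$

Let $y_i$ be the expected time that $i$ spends in $Y$, summed over all these weighted starts. Split it as $y_i'+y_i''$, where $y_i'$ comes from the cores in which $i\in U$. Equating arrivals and departures gives
$$
\tau v_iy_i'\le z_i+s_i\le2\sigma v_i^2,\qquad \tau v_iy_i''\le(Ay')_i\le2\sigma\Lambda v_i^2/\tau .
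$$
Consequently,
$$
y_i\le4\Lambda\sigma v_i/\tau^2=\tau\varepsilon v_i/K,\qquad y_i=0\ \text{ for low }i. \tag{8}
$$

Put $\bar u_i=u_i+s_i/v_i$ and $\bar\theta_i=u_i/\bar u_i\in[\frac12,1]$. The next lemma is a weighted form of the bound on spectral radius by edge orientations [17].

**Lemma 8.** *For every real vector $x$, we have $x^\top Ax\le(1-4g)\sum_i\bar u_ix_i^2$.*

*Proof.* We assign each edge to one of its endpoints. An edge that meets $D$ is assigned to an endpoint in $D$.

Treat the remaining edges one type at a time. No nonempty set of them forms a core. So, while such edges remain, some endpoint $i$ has $\sum_jv_j<c_0v_i^2$, where the sum is over its remaining edges $ij$ of that type. Assign those edges to $i$, delete them, and repeat. For each $i\notin D$ we obtain
$$
\sum_{j:\ ij\text{ assigned to }i}v_j\le150c_0v_i^2\le u_iv_i/8 .
$$

Let $\alpha=16g$. For an edge $ij$ assigned to $i$, use
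$$
2x_ix_j\le(1+\alpha)\frac{v_j}{v_i}x_i^2+\frac1{1+\alpha}\frac{v_i}{v_j}x_j^2,
$$
and sum over all edges. For $i\notin D$, the coefficient of $x_i^2$ is at most
$$
\big((1+\alpha)^{-1}+2\alpha/8\big)u_i\le(1-\alpha/4)\bar u_i .
$$
For $i\in D$, (7) gives $(Av)_i=\bar u_iv_i-q_i-s_i\le(1-2\alpha)\bar u_iv_i$. The coefficient is then at most $(1+\alpha)(1-2\alpha)\bar u_i\le(1-\alpha)\bar u_i$. ∎

**The second population.** Fix acceptance probabilities $\theta_i\in[0,\bar\theta_i]$. Extend the core process to a pair $(Y,R)$ of possibly overlapping sets, with these transitions:

- At rate $\tau v_i$, node $i$ is removed from both sets.
- At rate $(1-g)u_i-\tau v_i\ge0$, node $i$ is removed from $R$ only.
- Nodes join $Y$ as before.
- A node $i\notin R$ joins $R$ at rate $\theta_i\big(d_{R\setminus Y}(i)+\iota_i(Y)\big)$.

Start from $(\{k\},\emptyset)$ on core $H$ with weight $z_k^H$. Also start from $(\emptyset,\{i\})$ with weight $\theta_iq_i$; for these starts $Y$ stays empty and $\iota=d_Y^H=0$. The state records the core, if there is one.

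For a function $\phi$ of the state, let $w(\phi)$ be the weighted sum, over all starts, of $\mathbb E\int\phi\,dt$ up to absorption at $(\emptyset,\emptyset)$. This defines a finite measure. The law of $Y$ is unchanged, so $w(i\in Y)=y_i$ and $w(\iota_i)=s_i$.

We repeatedly use *balance*: for any set of nonabsorbing states, its starting weight plus the weighted expected number of entries equals the weighted expected number of exits.

Let $m_i=w(i\in R)$. The chain is finite and absorption is certain, so $m$ is continuous in $\theta$. By Brouwer's theorem, the map that sends each $\theta_i$ to the projection of $\theta_i+v_i-m_i(\theta)$ onto $[0,\bar\theta_i]$ has a fixed point. Fix such a $\theta$. No $\theta_i$ is zero, since that would give $m_i=0<v_i$. Hence
$$
m_i\le v_i,\qquad\text{and}\qquad \theta_i=\bar\theta_i\ \text{ whenever }m_i<v_i. \tag{9}
$$

The last lemma shows that neighborhoods are rarely crowded.

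**Lemma 9.** *For every node $i$ and every set $E$ of nonabsorbing states,*
$$
w\Big(\mathbf 1_E\big(d_R(i)+d_Y^H(i)\big)\Big)\lesssim\varepsilon^{3/2}\Big(v_i\,w(E)+v_i^{3/2}\,w(E)^{1/2}\Big).
$$

*Proof.* The term $d_Y^H(i)$ is covered by (6), so we consider $d_R(i)$.

*Linear estimates.* Let $\varphi$ be the indicator vector of the neighbors of $i$, and let $\Theta=\operatorname{diag}(\bar\theta)$. Define
$$
f^{(r)}(t)=\exp\!\big(t\,[A\Theta-(1-r)\operatorname{diag}(u)]\big)\varphi,\qquad f=f^{(g)},\quad f^+=f^{(3g)},\quad f^-=f^{(-g)}.
$$
Expand the exponential over paths and jump times. Each entry is then an integral of $\exp\big(-(1-r)\int u\big)$ against a positive measure that does not depend on $r$. By monotonicity and Cauchy–Schwarz, $0\le f\le f^+$ and $f^2\le f^+f^-$ entrywise.

By (4) and the symmetry of $A$, we have $(v\cdot f^-)'\le-g\sum_ku_kv_kf_k^-$. Since $v\cdot\varphi\le\Lambda v_i^2$,
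$$
\int_0^\infty\sum_kv_k^2f_k^-\,dt\lesssim v_i^2/\varepsilon. \tag{10}
$$

Let $\mathcal E=\sum_k\bar\theta_k(f_k^+)^2$. Lemma 8 with $x=\Theta f^+$ gives
$$
\mathcal E'=2x^\top Ax-2(1-3g)\sum_k\bar u_kx_k^2\le-2g\sum_k\bar\theta_ku_k(f_k^+)^2 .
$$
Since $gu_k\ge1$, it follows that $(e^t\mathcal E)'\le-ge^t\sum_k\bar\theta_ku_k(f_k^+)^2$. By (5), $\mathcal E(0)\lesssim v_i^{3/2}$. Therefore
$$
\sup_{k,t}f_k^+(t)\lesssim v_i^{3/4},\qquad \int_0^\infty e^t\sum_kv_k(f_k^+)^2\,dt\lesssim v_i^{3/2}/\varepsilon. \tag{11}
$$
Combining (10) and (11) with $f^2\le f^+f^-$ and $v_i\ge\varepsilon^{-16}$ yields
$$
\int_0^\infty\sum_kv_k^2f_k^2\,dt\lesssim v_i^{11/4}/\varepsilon\le\varepsilon^3v_i^3. \tag{12}
$$

*Decomposition.* Let $X(t)$ be the indicator vector of $R_t$, and let $\mathcal M$ be its martingale part. Entrywise, the drift of $X$ is at most $\Theta AX-(1-g)\operatorname{diag}(u)X+\iota$. The product rule applied to $s\mapsto f(t-s)\cdot X(s)$ gives
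$$
d_{R_t}(i)\le Z(t)+I(t),
$$
where
$$
Z(t)=f(t)\cdot X(0)+\int_0^tf(t-s)\cdot d\mathcal M(s),\qquad I(t)=\int_0^tf(t-s)\cdot\iota(Y_s)\,ds .
$$

*The term $Z$.* The vector $X(0)$ is zero or a unit vector. Each transition changes at most one coordinate of $X$, so the coordinates of $\mathcal M$ are orthogonal. By balance, the starting weight of $\{k\in R\}$ plus the weighted expected number of changes of $X_k$ equals $2(1-g)u_km_k$. The martingale isometry, (9) and (12) give
$$
\sum_{\text{starts}}\text{weight}\cdot\int_0^\infty\mathbb EZ(t)^2\,dt=2(1-g)\sum_ku_km_k\int_0^\infty f_k^2\,dt\lesssim\varepsilon^3v_i^3. \tag{13}
$$

*The term $I$.* Define $I^\pm$ in the same way as $I$, using $f^\pm$. Then $I\le I^+$ and $I\le(I^+I^-)^{1/2}$. On every trajectory, (6), (11) and Cauchy–Schwarz give
$$
I^+\lesssim\kappa^{0.025}v_i^{3/4}\varepsilon^{-1/2}.
$$
Similarly, (6) and (10) give $I^-\lesssim\kappa^{-1.47}v_i^2/\varepsilon$.

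Use $I\le I^+$ if $\kappa\le v_i$, and the geometric mean otherwise. In both cases,
$$
I\lesssim v_i^{0.775}/\varepsilon\le\varepsilon^{3/2}v_i .
$$

Finally, integrate $d_{R_t}(i)\le Z(t)+I(t)$ over the time spent in $E$. Bound the contribution of $Z$ by Cauchy–Schwarz and (13). ∎

## D Proof of Lemma 4

**The two populations rarely overlap.** Let $o_j=w(j\in Y\cap R)$. This event has no starting weight and is left at rate $(1-g)u_j$. It is entered only from $E=\{j\in Y\cup R\}$, at rate at most $d_R(j)+d_Y^H(j)$. By (8) and (9), $w(E)\le2v_j$. Balance and Lemma 9 give $o_j\lesssim\varepsilon^{3/2}v_j$.

**The occupation times equal the indices.** Balance for $\{i\in R\}$ reads
$$
(1-g)u_im_i=\theta_i\big(q_i+s_i+(Am)_i-L_i\big),
$$
where
$$
L_i=(Ao)_i+w\Big(\mathbf 1_{\{i\in R\}}\big(d_{R\setminus Y}(i)+\iota_i\big)\Big)\lesssim\varepsilon^{3/2}v_i^2
$$
by the overlap bound and Lemma 9. Since $g$ is a fixed multiple of $\varepsilon$, we have $L_i\le g\bar u_iv_i$ for large $N$.

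Let $x=v-m\ge0$. If $x_i>0$, then $\theta_i=u_i/\bar u_i$ by (9). Using $q_i+s_i+(Av)_i=\bar u_iv_i$, we obtain
$$
(1-g)\bar u_ix_i=(Ax)_i+L_i-g\bar u_iv_i\le(Ax)_i .
$$
Multiplying by $x_i$ and summing gives $(1-g)\sum_i\bar u_ix_i^2\le x^\top Ax$. Lemma 8 forces $x=0$. Hence $m=v$.

**Small sets.** Define
$$
F_0(S)=w\big((Y\cup R)\cap S\ne\emptyset\big),\qquad F=(1-3\varepsilon)F_0 .
$$
Then $F$ is nondecreasing, $F(\emptyset)=0$, and $\partial_iF\le(1-3\varepsilon)(v_i+y_i)\le v_i$.

For $i\ne j$, let $m_{ij}=w(i,j\in R)$. Balance and Lemma 9 give
$$
(1-g)(u_i+u_j)m_{ij}\le w\big(\mathbf 1_{\{j\in R\}}(d_R(i)+\iota_i)\big)+w\big(\mathbf 1_{\{i\in R\}}(d_R(j)+\iota_j)\big)\lesssim\varepsilon^{3/2}(v_i+v_j)^2 .
$$
Thus $m_{ij}\lesssim\varepsilon^{3/2}(v_i+v_j)$. By Bonferroni's inequality,
$$
F_0(S)\ge v(S)-\sum_{\{i,j\}\subseteq S}m_{ij}\ge(1-C\varepsilon^{3/2}|S|)\,v(S).
$$
Since $\varepsilon=(2K^2\beta)^{1/16}$, this gives the claimed lower bound on $F$.

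**The HJB inequality.** Fix any $S$. For $i\in S$, the quantity $\partial_iF_0(S)$ is the measure of the event $(Y\cup R)\cap S=\{i\}$. Write it as $p_i+r_i$, where $p_i$ is the part with $i\in Y$. Then $p_i\le y_i$ and $r_i\le v_i$.

Apply balance to the event $(Y\cup R)\cap S\neq\emptyset$.

- Its exits total $\sum_{i\in S}\big(\tau v_ip_i+(1-g)u_ir_i\big)$.
- Its starting weight is at most $q(S)+z(S)\le(1+\varepsilon)q(S)$.
- From outside the event, a node $i\in S$ joins $Y\cup R$ at rate at most $d_Y^H(i)/2+\iota_i+d_{R\setminus Y}(i)\le d_{Y\cup R}(i)$. So its entries total at most $\sum_{j\notin S}d_S(j)\,\partial_jF_0(S)$.

Therefore
$$
\sum_{i\in S}\big(\tau v_ip_i+(1-g)u_ir_i\big)\le(1+\varepsilon)q(S)+\sum_{j\notin S}d_S(j)\,\partial_jF_0(S). \tag{14}
$$

Next use $(p+r)^2\le p^2/\varepsilon+r^2/(1-\varepsilon)$ and $(1-3\varepsilon)/(1-\varepsilon)\le1-2\varepsilon$. These give
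$$
\frac{h_i(\partial_iF(S))}{1-3\varepsilon}\le\Big(\delta+\frac{y_i}{2Q_i\varepsilon}\Big)p_i+\Big(u_i-\frac{\varepsilon v_i}{Q_i}\Big)r_i .
$$
If $p_i>0$, then $i$ is high, and by (8) the first bracket is at most $\tau v_i$. The second bracket is at most $(1-g)u_i$, because $g\Lambda\le\varepsilon/K$.

Summing over $i\in S$ and applying (14) proves (3), since $(1-3\varepsilon)(1+\varepsilon)\le1$. Undoing the normalization completes the proof. ∎

## E Proof of Theorem 5

For $\beta\le\beta_0$, the first claim follows from Lemmas 2–4. For $\beta>\beta_0$, its lower bound is trivial once $C\ge\beta_0^{-1/16}$.

For the second claim, choose $\beta_1=\beta_1(K)\le\beta_0$ so that Lemma 4 gives $F(\{i\})\ge v_i/2$ whenever $\beta\le\beta_1$. For such $\beta$ and nonempty $S$,
$$
V(S)\ge F(S)\ge\max_{i\in S}v_i/2\ge v(S)/(2|S|).
$$

Now let $\beta>\beta_1$. Let $v'$ and $F'$ be the index vector and subsolution for $\beta_1$. The right side of (3) increases with $\beta$, so $F'$ is still a subsolution. Hence $V(S)\ge v'(S)/(2|S|)$.

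Put $r=2K\Lambda\beta/\beta_1$. Since $h_i(v_i')\le\Lambda v_i'^2$,
$$
h_i(rv_i')\ge\frac{r^2h_i(v_i')}{2K\Lambda}=\frac{r\beta}{\beta_1}\big(q_i+\beta_1(Av')_i\big)\ge q_i+\beta r(Av')_i .
$$
Lemma 2 gives $v\le rv'$, which finishes the proof. ∎

## F Proof of Theorem 6

**Upper bound.** Let $\Psi(S,T)=v(S)+b|T|$, and run the index policy. Recall that $v_i\ge1/(2K^2)$. A node $i\in S$ contributes to the drift of $\Psi$ at most
$$
-\Big(q_i+\frac{v_i^2}{2Q_i}\Big)+\frac{bv_i}{Q_i}\le-(1-4K^2\zeta)\Big(q_i+\frac{v_i^2}{2Q_i}\Big).
$$
A node $i\in T$ contributes at most $\beta(Av)_i-(\delta+\rho)b\le-q_i$. So the cost from any state is at most $\Psi/(1-4K^2\zeta)$, even without discounting.

**Lower bound.** As in Appendix E, we may assume $\beta\le\beta_0$. Take $F$ from Lemma 4, put $\xi=2K\zeta<1$, and define
$$
\Phi(S,T)=(1-\xi)\big(F(S)-b|T|\big).
$$

Compared with (3), the drift of $\Phi$ lacks the infection terms of the nodes $j\in T$. Each of these is at most $(1-\xi)\beta d_{\max}v_{\max}$. It is offset by the recovery of $j$, which contributes $(1-\xi)(\delta+\rho)b$. Transmissions from treated nodes only increase the drift.

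For $i\in S$ and any $\lambda\ge0$,
$$
\tfrac12Q_i\lambda^2-\lambda(1-\xi)(\partial_iF+b)\ge-(1-\xi)\frac{(\partial_iF)^2}{2Q_i}-\frac{b^2}{2Q_i\xi}.
$$
Also $\eta\Phi\le\eta v(S)\le\zeta|S|$. Using (3), under every policy we obtain
$$
\text{drift of }\Phi-\eta\Phi+\ell\ \ge\ \xi q(S)-|S|\Big(\frac{K\zeta^2}{2\xi}+\zeta\Big)\ \ge\ 0 .
$$
The function $\Phi$ is bounded and vanishes at extinction. The argument of Appendix B, applied to $e^{-\eta t}\Phi(S_t,T_t)$, gives $V_{\rho,\eta}(S)\ge(1-\xi)F(S)$. Lemma 4 now gives the claim. ∎
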